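# The Price of Gradual Change: Minimax Assortment Planning at Every Capacity

Claude

*Autonomous unpublished manuscript*

***Problem definition.*** A retailer shows at most $K$ of $N$ products to each of $T$ customers whose preferences evolve. Clemente, Prokopyev and Sauré measure this evolution by a cumulative Kullback–Leibler magnitude $M$ and report an optimal regret of order $T^{3/4}M^{1/4}$. ***Methodology and results.*** We determine the minimax regret for multinomial logit preferences, up to universal constants, jointly in $N$, $K$, $T$ and $M$. For $K\le N/2$ it is $\min\{T,\sqrt{NT}+N^{1/3}T^{5/6}M^{1/6}\}$. This strengthens the earlier lower bound and shows that the earlier upper bound cannot hold. When only $m=N-K<N/2$ products must be left out, the factor $N^{1/3}$ becomes $1+m^{5/6}N^{-1/2}\log^{1/3}(eN/m)$ over long horizons. A deterministic policy attains these rates without any bound on the attraction parameters. ***Managerial implications.*** The policy forgets at two speeds. It relearns often which products are profitable enough to show, and less often how those products rank.

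## 1 Introduction

Sales data lose their value as tastes move, so a retailer must decide how long to keep them. Clemente et al. (n.d.) tie this decision to the *magnitude* of the dynamics, which is the sum of the Kullback–Leibler (KL) divergences between consecutive customers. Their main result is a regret lower bound of order $T^{3/4}M^{1/4}$, paired with a restart policy stated to match it.

The hard instance behind that bound moves by jumps. However, the KL divergence is locally quadratic, so spreading a jump over $R$ customers divides its magnitude by about $R$. Gradual change is therefore more dangerous than a jump-based analysis suggests. How dangerous it is turns out to depend on the display capacity.

**Objective.** We seek the exact order of the regret in all four parameters.

**Model.** We use the model, benchmark and magnitude of Clemente et al. As in their work, the retailer chooses the class of dynamics to hedge against, and so knows $M$.

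| Preferences | Capacity | Coefficient of $T^{5/6}M^{1/6}$ | Section |
|---|---|---|---|
| Multinomial logit (MNL) | $K\le N/2$ | $N^{1/3}$ | 4 |
| MNL | $N/2<K<N$ | $1+(N-K)^{5/6}N^{-1/2}\log^{1/3}\frac{eN}{N-K}$ | 4 |
| MNL | $K=N$ | $1$ | 4 |
| Any random utility | any | $\big(\sum_{k\le K}\binom Nk\big)^{1/3}$ | 5 |

Table 1: Minimax regret, up to universal constants, for worst-case profits, fixed $M>0$ and large $T$.

**Contributions.** First, we raise the lower bound from $T^{3/4}M^{1/4}$ to the rates in Table 1. It follows that the upper bound of Clemente et al. is incorrect as stated, and we identify the step that fails.

Second, we match the lower bound at every capacity, with no logarithmic gap. The best earlier MNL guarantee we know gives the coefficient $(NK)^{1/3}$ times logarithms, and it requires bounded attractions.

Third, we find the long-horizon rate for unrestricted random-utility preferences.

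**Managerial insights.** Evolving preferences affect two decisions: the profit a product needs in order to be shown, and the ranking of the products that qualify. A large display makes ranking errors cheap. Once $N-K$ is at most of order $N^{3/5}/\log^{2/5}N$, the long-run cost of change no longer grows with the catalog.

**Organization.** Section 2 discusses related work and Section 3 sets up the model. Sections 4 and 5 state the results, and Section 6 concludes. All proofs are in the Electronic Companion.

## 2 Literature review

**Learning static preferences.** An optimal MNL assortment is described by a profit threshold and a ranking (Rusmevichientong et al. 2010). Agrawal et al. (2019) obtain regret $\widetilde{\mathcal O}(\sqrt{NT})$ when no product is more attractive than leaving, and Chen and Wang (2018) prove a matching lower bound for $K\le N/4$. Without a capacity constraint, Chen et al. (2018) remove the dependence on $N$ by searching for the threshold alone.

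We use these structural ideas. Our estimator is that of Agrawal et al., in a pairwise form that does not require repeating an assortment (see also Saha and Gaillard 2024). Widening the confidence intervals of rarely sampled options to avoid logarithms is an idea of Audibert and Bubeck (2009).

**Bandits under drift.** Besbes et al. (2014) analyze restarts under a variation budget, and Zhang (2026) gives variance-dependent refinements. Slowly varying hard instances appear in Krishnamurthy and Gopalan (2021), Jia et al. (2023) and Suk (2024), and our lower bounds borrow that device. For $K=1$ the problem is an ordinary bandit, and the exponents $5/6$ and $1/6$ can be derived from these works. They do not address the role of capacity.

**Assortments under drift.** Apart from Clemente et al., the closest work is Foussoul et al. (2023), which builds on Wei and Luo (2021). For attractions at most one, they obtain regret $\widetilde{\mathcal O}(\sqrt{NT}+N^{1/3}(\Delta^K_\infty)^{1/3}T^{2/3})$. Here $\Delta^K_\infty$ adds up, over time, the $2K$ largest changes in attractions.

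Their bound is nearly tight in that measure, and their policy needs no budget as an input. Pinsker's inequality gives $\Delta^K_\infty=\mathcal O(K\sqrt{TM})$, and this order is reached when attractions of order one move together. In our setting their guarantee is thus $\widetilde{\mathcal O}(\sqrt{NT}+(NK)^{1/3}T^{5/6}M^{1/6})$. We improve the drift term by $K^{1/3}$ when $K\le N/2$, and by up to $N^{2/3}$ at larger capacities.

Under fully adversarial attractions, regret can grow exponentially with $K$ (Han et al. 2021; Cesa-Bianchi and Papini 2026). Section 5 finds a similar effect for slowly moving random utilities.

## 3 Problem formulation

**Model primitives.** There are $N\ge2$ products with known profits $w_i\in(0,1]$. The no-purchase option has $w_0=0$. The feasible assortments are $\mathcal S=\{S\subseteq[N]:|S|\le K\}$, where $1\le K\le N$.

Customer $t$ has utility distribution $F^t$, is shown $S_t$, and chooses $i_t=i$ with probability $p_i(S_t,F^t)$. The sequence $(F^t)$ is fixed in advance. Write
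$$r(S,F^t)=\sum_{i\in S}w_i\,p_i(S,F^t),\qquad r_t^*=\max_{S\in\mathcal S}r(S,F^t).$$

Under MNL preferences there are attractions $\nu_i^t\in(0,\infty)$ and $\nu_0^t=1$. For $i\in S\cup\{0\}$, we have $p_i(S,F^t)=\nu_i^t/(1+\nu^t(S))$, where $\nu^t(S)=\sum_{i\in S}\nu^t_i$. Consequently, for every $\theta$,
$$r(S,F^t)-\theta=p_0(S,F^t)\Big(\sum_{i\in S}(w_i-\theta)\nu_i^t-\theta\Big).\tag{1}$$

**Risk profile.** Let $\mathcal K^t=\max_{S\in\mathcal S}\mathrm{KL}\big(p(S,F^t)\,\|\,p(S,F^{t-1})\big)$. The class $\mathcal F_{\rm MNL}(M)$ contains all MNL sequences with $\sum_{t=2}^T\mathcal K^t\le M$. The class $\mathcal F_{\rm RU}(M)$ contains all random-utility sequences with the same property.

**Regret.** For a non-anticipating and possibly randomized policy $\pi$, let
$$\mathcal R^\pi(\mathcal F,T)=\sup_{(F^t)\in\mathcal F}\mathbb E\sum_{t=1}^T\big(r_t^*-r(S_t,F^t)\big),\qquad \mathcal R^*(\mathcal F,T)=\inf_\pi\mathcal R^\pi(\mathcal F,T).$$
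The letters $c$ and $C$ denote positive universal constants that may change between lines.

## 4 Robust planning with MNL preferences

### 4.1 Two sources of regret

Two full assortments differ by at most $m$ exchanges of products. We set
$$m=\min\{K,N-K\},\qquad \alpha=m/K,\qquad \ell=\log(e/\alpha).$$
Define
$$\Phi(A,M)=\min\big\{T,\ \sqrt{AT}+A^{1/3}T^{5/6}M^{1/6}\big\},\qquad \Psi=\Phi(1,M)+\alpha\,\Phi(N\ell,\,M/\alpha).$$
The second term of $\Psi$ is read as zero when $K=N$. The first term will be the cost of tracking the threshold, and the second the cost of tracking the ranking. For $K\le N/2$ we have $\alpha=\ell=1$, so $\Psi$ has order $\Phi(N,M)$.

### 4.2 A fundamental limit under gradual change

**Theorem 1.** *For all $N\ge2$, $1\le K\le N$, $T\ge1$ and $M\ge0$, there is a profit vector for which*
$$\mathcal R^*(\mathcal F_{\rm MNL}(M),T)\ge c\,\Psi .$$
*The instances used have a unique optimal assortment and satisfy $\mathcal K^t\le M/T$ at every $t$.*

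For $N=2$, $K=1$ and $M=1$, every policy therefore has regret at least $cT^{5/6}$. Corollary 1 of Clemente et al., with a subroutine of square-root static regret, would give $\mathcal O(T^{3/4})$ on this class. The conflict comes from the proof of their Theorem 2, which bounds $\sum_t\sqrt{\mathcal K^t}$ by $(\sum_t\mathcal K^t)^{1/2}$ within each batch. That step omits a factor equal to the square root of the batch length. We do not use or reassess their results on a single abrupt change.

### 4.3 Robustness through restarts at two speeds

By (1), it is optimal to keep the products with $w_i>r_t^*$ and show up to $K$ of them, ranked by $(w_i-r_t^*)\nu_i^t$. Our policy estimates the threshold and the attractions separately. Put $\gamma=1/K$ and
$$\varepsilon=\sqrt{\frac{N\ell}{T}}+(N\ell)^{1/3}\Big(\frac{M}{\alpha T}\Big)^{1/6},\qquad n=\Big\lceil\frac{N\ell}{\varepsilon^2}\Big\rceil,\qquad \Delta=\min\big\{T,\lceil(T/M)^{1/3}\rceil\big\},$$
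with $\Delta=T$ if $M=0$. The horizon is cut into *seasons* of $n$ customers, and each season into *cycles* of $\Delta$ customers. In both cases the last piece may be shorter.

The following statistics are reset at the start of each season.

- $k_i$ counts the no-purchases that occurred while product $i$ was shown.
- $\hat\nu_i$ is the number of purchases of $i$ before the latest of these no-purchases, divided by $k_i$.
- $q$ counts the no-purchases that occurred while more than $K$ products cleared the threshold. We write $\bar q=qK/(2N)$.

Let $\bar k=K\ell/\varepsilon^2$, and define the confidence width
$$x(k)=\min\big\{1,\ 12\varepsilon\max(1,\bar k/k)^{3/4}\big\},\qquad x(0)=1.$$
Product $i$ is *tested* if $x(k_i)\le1/8$, and *lagging* if $k_i<\bar q$. Its index is $u_i=(\hat\nu_i+\gamma x(k_i))/(1-x(k_i))$ if it is tested, and $u_i=\infty$ otherwise. Finally, let $D_q=\{q(N-K)+1,\dots,(q+1)(N-K)\}$, with labels taken modulo $N$.

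**Algorithm 1** (Two-speed restarts). In a cycle of length $L$, set $\delta=\alpha\varepsilon+L^{-1/2}$, $b_t=\delta(L/t)^{3/4}$ and $\theta_1=1$. For the customers $t=1,\dots,L$ of the cycle:

1. Let $E=\{i:w_i>\theta_t\}$.
2. Choose the assortment $S_t$ and a *credit* $\beta_t$ by the first rule that applies.
   - *(Slack)* If $|E|\le K$, show $E$ and set $\beta_t=0$.
   - *(Rotation)* If $x(\bar q)>1/8$, show $E\setminus D_q$ and set $\beta_t=\alpha$.
   - *(Ranking)* Otherwise, show the $K$ products of $E$ with the largest $(w_i-\theta_t)u_i$, and set
   $$\beta_t=\min\Big\{1,\ 144\Big(\alpha x(\bar q)+\gamma\sum_{i\in S_t\text{ lagging}}x(k_i)\Big)\Big\}.$$
3. Observe $i_t$, update the season's statistics, and set
$$X_t=w_{i_t}+\beta_t\mathbf 1\{i_t=0\},\qquad \theta_{t+1}=\frac1t\sum_{s\le t}(X_s+b_s).$$

If $K=N$ or $\varepsilon>1$, we use a simplified policy. It has one season, takes $\delta=L^{-1/2}$, and always rotates when $|E|>K$.

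The threshold is an optimistic running average of profit. The credit adds back what ranking errors may have cost, so that these errors do not pull the threshold down.

**Theorem 2.** *For all $N\ge2$, $1\le K\le N$, $T\ge1$, $M\ge0$ and all profit vectors, the policy $\pi$ of Algorithm 1 satisfies*
$$\mathcal R^\pi(\mathcal F_{\rm MNL}(M),T)\le C\,\Psi .$$

**Corollary 1.** *For worst-case profits, the minimax regret over $\mathcal F_{\rm MNL}(M)$ lies between $c\Psi$ and $C\Psi$.*

### 4.4 Operating with a large display

At large capacities, the rate does not follow from the usual restart calculation. That calculation adds the static regret of each batch to a drift cost equal to the batch length times $\sqrt{TM}$. Even with the optimal static rate, it gives $\alpha^{2/3}(N\ell)^{1/3}$ as the coefficient of the ranking term.

The true coefficient is $\alpha^{5/6}(N\ell)^{1/3}$. An outdated ranking misplaces at most $m$ products, so the drift it feels is damped by $\sqrt\alpha$. An outdated threshold has no such protection. This is why, when the drift terms dominate, a season contains about $(\alpha N\ell)^{1/3}$ cycles.

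## 5 How the choice model shapes the price of robustness

Without the MNL structure, assortments must in effect be tracked one at a time.

**Theorem 3.** *For every profit vector, $\mathcal R^*(\mathcal F_{\rm RU}(M),T)\le C\,\Phi(|\mathcal S|,M)$. Conversely, there is $\zeta_N>0$, depending only on $N$, such that for every $K$ some profit vector gives*
$$\mathcal R^*(\mathcal F_{\rm RU}(M),T)\ge c\min\{\zeta_NT,\ \Phi(|\mathcal S|,M)\}.$$

The two bounds agree up to universal constants once $T$ and $T/M$ are large enough in terms of $N$.

## 6 Concluding remarks

Under a KL magnitude, regret grows as $T^{5/6}M^{1/6}$, with a coefficient set by the capacity and the choice model. For MNL preferences, two restart clocks attain the optimal order in every parameter regime. Our policy takes $M$ as an input, and we do not know whether the same rates hold at every capacity without it. The short-horizon rate for general random utilities also remains open.

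## References

Agrawal, S., Avadhanula, V., Goyal, V., and Zeevi, A. (2019). "MNL-bandit: A dynamic learning approach to assortment selection". *Operations Research* 67.5.

Audibert, J.-Y. and Bubeck, S. (2009). "Minimax policies for adversarial and stochastic bandits". *COLT*.

Besbes, O., Gur, Y., and Zeevi, A. (2014). "Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards". arXiv:1405.3316.

Cesa-Bianchi, N. and Papini, M. (2026). "$m$-set adversarial bandits with winner feedback". arXiv:2610.10128.

Chen, X. and Wang, Y. (2018). "A note on a tight lower bound for capacitated MNL-bandit assortment selection models". *Operations Research Letters* 46.5.

Chen, X., Wang, Y., and Zhou, Y. (2018). "An optimal policy for dynamic assortment planning under uncapacitated multinomial logit models". arXiv:1805.04785.

Clemente, E. C., Prokopyev, O. A., and Sauré, D. (n.d.). "Saving Kermit: Dynamic assortment planning in a boiling market". Manuscript.

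Falmagne, J.-C. (1978). "A representation theorem for finite random scale systems". *Journal of Mathematical Psychology* 18.1.

Foussoul, A., Goyal, V., and Gupta, V. (2023). "MNL-bandit in non-stationary environments". arXiv:2303.02504.

Han, Y., Wang, Y., and Chen, X. (2021). "Adversarial combinatorial bandits with general non-linear reward functions". *ICML*.

Hoeffding, W. (1963). "Probability inequalities for sums of bounded random variables". *Journal of the American Statistical Association* 58.301.

Jia, S., Xie, Q., Kallus, N., and Frazier, P. I. (2023). "Smooth non-stationary bandits". arXiv:2301.12366.

Krishnamurthy, R. and Gopalan, A. (2021). "On slowly-varying non-stationary bandits". Preprint.

Rusmevichientong, P., Shen, Z.-J. M., and Shmoys, D. B. (2010). "Dynamic assortment optimization with a multinomial logit choice model and capacity constraint". *Operations Research* 58.6.

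Saha, A. and Gaillard, P. (2024). "Stop relying on no-choice and do not repeat the moves: Optimal, efficient and practical algorithms for assortment optimization". Preprint.

Suk, J. (2024). "Adaptive smooth non-stationary bandits". arXiv:2407.08654.

Wei, C.-Y. and Luo, H. (2021). "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach". *COLT*.

Zhang, X. (2026). "Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs". arXiv:2610.26116.

# Electronic Companion: technical proofs

## E.C.1 Proof of Theorem 1

We use one divergence bound throughout. Suppose $p'\propto pf$, where $|f-1|\le y\le1/9$ and $f=1$ outside a set of $p$-probability $v$. Bounding KL by the chi-square divergence gives
$$\mathrm{KL}(p'\|p)\le\frac{\mathrm{Var}_p(f)}{(\mathbb E_pf)^2}\le1.3\,v\,y^2.\tag{2}$$

**Step 1 (Ramps).** Given $A\ge1$ and $M'\ge0$, set
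$$B=\min\big\{T,\lceil(AT/M')^{1/3}\rceil\big\},\qquad \zeta=\tfrac1{10}\min\big\{1,\sqrt{A/B}\big\},$$
with $B=T$ if $M'=0$. Then $B\zeta^2\le A/100$ and $\zeta T\ge c\,\Phi(A,M')$.

Cut the horizon into $\lfloor T/B\rfloor$ blocks of length $B$, and freeze preferences afterwards. Each block has its own hidden parameter, drawn uniformly and independently. The $u$th customer of a block is perturbed by the amount
$$z_u=\zeta\min\{u,B+1-u,R\}/R,$$
where $R=\lceil B/4\rceil$ if $B<T$, and $R=1$ if $B=T$. At least $T/4$ customers have $z_u=\zeta$. We call them *peak* customers.

We use three families.

- **(a)** For $K\le N/2$, take unit profits and $(A,M')=(N,M)$. A hidden $K$-set $H$ has attractions $(1+z_u)/K$. All other attractions are $1/K$.
- **(b)** For $N/2<K<N$, take unit profits and $(A,M')=(N\ell,M/\alpha)$. A hidden $m$-set $H$ has attractions $(1-z_u)/K$. All other attractions are $1/K$.
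- **(c)** For $K\ge2$, take profits $(1,\frac12,\frac14,\dots,\frac14)$ and $(A,M')=(1,M)$. Product 1 has attraction $1\pm z_u$, with a hidden sign. All other attractions are $1$.

If $B=T$, preferences are static. Otherwise, consecutive attractions have ratios within $\frac{10}9\zeta/R$ of one, including across block boundaries. In (b), the products that change have total choice probability at most $2\alpha$. In all three families, (2) and $B^3\ge AT/M'$ give
$$\mathcal K^t\le\frac M{M'}\cdot\frac{4\zeta^2}{R^2}\le\frac M{M'}\cdot\frac{0.64A}{B^3}\le\frac MT.$$

Now fix a policy, a block and a peak customer $t$ in it. Condition on everything before the block. The laws below are those of the block's history.

**Step 2 (Family (a)).** We adapt the comparison of Chen and Wang (2018). Draw a uniform $(K-1)$-set $H'$ and a uniform ordered pair $i\ne j$ outside it. Let $P_G$ be the law when exactly the products in $G$ are perturbed.

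By (2), a customer contributes at most $1.43\zeta^2/K$ to $\mathrm{KL}(P_{H'}\|P_{H'\cup\{i\}})$ when $i$ is shown, and nothing otherwise. At most $K$ products are shown, and there are more than $N/2$ choices of $i$. The average divergence is thus at most $2.86B\zeta^2/N\le0.0286$. By Pinsker's inequality, the average total variation distance is at most $1/8$.

Let $v_1=\mathbb E\,P_{H'\cup\{i\}}(i\in S_t)$ and $v_0=\mathbb E\,P_{H'\cup\{j\}}(i\in S_t)$. Comparing both with $P_{H'}$ gives $v_1-v_0\le1/4$. Also $Kv_1+(N-K)v_0=\mathbb E|S_t|\le K$, so $v_1+v_0\le1$. Hence $\mathbb E|S_t\cap H|/K=v_1\le5/8$.

Revenue equals $\nu^t(S)/(1+\nu^t(S))$, which has slope at least $1/5$ in $\nu^t(S)$ on $[0,1.1]$. Moreover, $\nu^t(H)-\nu^t(S_t)\ge\zeta(1-|S_t\cap H|/K)$. The expected regret at $t$ is therefore at least $3\zeta/40$.

**Step 3 (Family (b)).** Let $P_\emptyset$ be the unperturbed law, and put $\lambda=\log(N/m)\ge\log2$. Then $\ell\le2.5\lambda$ and $\alpha N\le2m$. By (2),
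$$\mathrm{KL}(P_H\|P_\emptyset)\le1.3\alpha B\zeta^2\le m\lambda/8.$$

Let $D$ consist of the $m$ lowest labels outside $S_t$. Under $P_\emptyset$, the overlap $|D\cap H|$ is hypergeometric. Its moment generating function is at most the corresponding binomial one (Hoeffding 1963, Theorem 4), so $\mathbb E_\emptyset e^{\lambda|D\cap H|}\le(2-m/N)^m$.

Apply the inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ to the joint laws of $H$ and the history. This gives
$$\frac{\mathbb E|D\cap H|}{m}\le\frac18+\frac{\log(2-m/N)}{\log(N/m)}\le\frac78 .$$
For the last step, the ratio is at most $\log2/\log3$ if $m/N\le1/3$, and at most $\log(5/3)/\log2$ otherwise. Both are below $3/4$.

The optimal assortment has total attraction $1$, whereas $\nu^t(S_t)\le1-\zeta(m-|D\cap H|)/K$. The expected regret at $t$ is therefore at least $\alpha\zeta/32$.

**Step 4 (Family (c)).** If $\nu_1=1+z$ with $|z|\le0.1$, the assortments $\{1\}$ and $\{1,2\}$ earn
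$$\frac12+\frac z{2(2+z)}\qquad\text{and}\qquad\frac12+\frac z{2(3+z)}.$$
The better one earns at least $0.48$, and every other assortment earns at most $0.46$. So the sign of $z$ determines the unique optimum, and the gap is at least $|z|/14$.

By (2) and Pinsker's inequality, the law under either sign is within total variation distance $1/8$ of the unperturbed law. Thus $S_t$ is optimal with probability at most $5/8$, and the expected regret at $t$ is at least $c\zeta$.

**Step 5 (Synthesis).** Sum over the peak customers, and bound the worst case below by the average. For $K\le N/2$, family (a) gives $c\,\Phi(N,M)\ge c\Psi/2$. For $K>N/2$, family (c) gives the first term of $\Psi$, and family (b) gives the second when it is nonzero. Take the larger of the two. Since $z_u>0$, every optimal assortment is unique. ∎

## E.C.2 Proof of Theorem 2

We may assume $M\le T$, since otherwise $\Psi\ge T$. Until the final step, assume also that $K<N$ and $\varepsilon\le1$. Then
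$$n\le T,\qquad N\bar k/K\le n\le2N\bar k/K,\qquad n^2M\le4\alpha\varepsilon^2T.\tag{3}$$
For an interval $I$, let $h_I$ be the sum of $\sqrt{\mathcal K^t}$ over those $t$ with $t-1,t\in I$.

### E.C.2.1 Drift and estimation

**Lemma 1.** *Let $\underline\nu_i$ and $\overline\nu_i$ be the minimum and maximum of $\nu_i^s$ over an interval $I$, and put $h=h_I$. Fix $t\in I$, $A\in\mathcal S$ and weights $a_i\in[0,1]$. Write $G=\sum_{i\in A}a_i\nu_i^t$ and $W=1+\nu^t(A)$.*

1. *If $\Gamma$ equals $\sum_Aa_i\underline\nu_i$ or $\sum_Aa_i\overline\nu_i$, then $|\sqrt G-\sqrt\Gamma|\le h\sqrt{(1+\Gamma)W}$.*
2. *If $0\le\Gamma\le\sum_Aa_i\overline\nu_i$, then $G\ge\Gamma-2h\sqrt{\Gamma(1+\Gamma)}\,W$.*
3. *If $\Gamma\ge\sum_Aa_i\underline\nu_i$, then $G\le\Gamma+\big(2h\sqrt{\Gamma(1+\Gamma)}+h^2(1+\Gamma)\big)W$.*

*Proof.* Write $p_i^s=p_i(A,F^s)$. For $i\in A\cup\{0\}$, let $o_i$ be the maximum minus the minimum of $\sqrt{p_i^s}$ over $I$. Since $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')$, Minkowski's inequality gives $\|o\|_2\le h$. For $s\in I$,
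$$\sqrt{p_0^t}\Big(\sqrt{\nu_i^t}-\sqrt{\nu_i^s}\Big)=\sqrt{p_i^t}-\sqrt{p_i^s}+\sqrt{\nu_i^s}\Big(\sqrt{p_0^s}-\sqrt{p_0^t}\Big).$$
Hence $|\sqrt{a_i\nu_i^t}-\sqrt{a_i\nu_i^s}|\le\sqrt W\,(o_i+o_0\sqrt{a_i\nu_i^s})$.

For each $i$, choose the time $s$ that attains the relevant extreme, and take Euclidean norms over $A$. By the Cauchy–Schwarz inequality,
$$|\sqrt G-\sqrt\Gamma|\le\sqrt W\Big(\big(\textstyle\sum_{i\in A}o_i^2\big)^{1/2}+o_0\sqrt\Gamma\Big)\le h\sqrt{(1+\Gamma)W}.$$
This is part 1. Parts 2 and 3 follow by squaring and using $\sqrt W\le W$. For part 2, first scale the weights down to obtain equality. For part 3, note that the bound increases with $\Gamma$. ∎

For Lemmas 2–4, fix a season $I$. The quantities $\underline\nu$, $\overline\nu$ and $h=h_I$ refer to this season. Let $\hat\nu_{ik}$ be the estimate held while $k_i=k$. Call it *$y$-accurate* if
$$(1-y)(\underline\nu_i+\gamma)\le\hat\nu_{ik}+\gamma\le(1+y)(\overline\nu_i+\gamma).$$
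Let $\xi_{ik}$ be the least $\xi\in[0,1/2]$ for which $\hat\nu_{ik}$ is $(x(k)+\xi)$-accurate, or $1/2$ if there is none. Set $\xi_{ik}=0$ if $x(k)>1/8$ or if count $k$ is never reached.

**Lemma 2.** *For each product $i$, $\ \mathbb E\sup_k\xi_{ik}^3\le C(\alpha\varepsilon)^3$ and $\mathbb E\sum_k\xi_{ik}^3\le C\bar k(\alpha\varepsilon)^3$.*

*Proof.* Let $c_i$ be the running number of purchases of $i$ in the season. When $i$ is shown, the process $z_1^{c_i}z_2^{k_i}$ is multiplied in conditional expectation by $1+p_0\big(\nu_i^t(z_1-1)+z_2-1\big)$. Otherwise it does not move.

Fix $y\in(0,1]$ and put $s=y/(2(1+\nu))$. The following are then nonnegative supermartingales:
$$(1+s)^{c_i}(1-\nu s)^{k_i}\ \text{ with }\nu=\overline\nu_i,\qquad (1-s)^{c_i}(1+\nu s)^{k_i}\ \text{ with }\nu=\underline\nu_i.$$
Both $s$ and $\nu s$ are at most $1/2$. We use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, together with $|\log(1\pm s)|\ge3s/4$. If $\hat\nu_{ik}$ is not $y$-accurate, then when $k_i$ reaches $k$, one of the two processes has logarithm at least
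$$k\Big(\tfrac34y(\nu+\gamma)s-\nu(1+\nu)s^2\Big)\ge\frac{ky^2(\nu+\gamma)}{8(1+\nu)}\ge\frac{ky^2}{8K}.$$
By Ville's maximal inequality, the probability that $y$-accuracy fails at some $k\ge k_0$ is at most $2e^{-k_0y^2/(8K)}$.

Take $k_0$ to be a power of two. Set
$$x_0=6\varepsilon\max(1,\bar k/k_0)^{3/4},\qquad \chi=\max\big\{k_0/\bar k,\ (\bar k/k_0)^{1/2}\big\}\ge1.$$
Every $k\in[k_0,2k_0)$ with $x(k)\le1/8$ has $x(k)\ge x_0$. Also $k_0x_0^2/(8K)=4.5\,\ell\chi$. Therefore, for $z\ge0$,
$$\mathbb P\Big(\max_{k_0\le k<2k_0}\xi_{ik}>z\Big)\le2e^{-4\ell\chi}e^{-k_0z^2/(8K)}\le2\alpha^3e^{-\chi}e^{-k_0z^2/(8K)}.$$
Since $K/k_0\le\varepsilon^2\chi^2$, this maximum has third moment at most $C(\alpha\varepsilon)^3\chi^3e^{-\chi}$. Summing over powers of two proves the first claim. For the second, weight each term by $k_0\le\bar k\chi$. ∎

### E.C.2.2 The cost of ranking errors

Let $S_t^*$ be an optimal assortment all of whose products have $w_j>r_t^*$. Such an assortment exists by (1). Put $g_j=(w_j-r_t^*)\nu_j^t$, so that $\sum_{j\in S_t^*}g_j=r_t^*\le1$. At customer $t$, abbreviate $\xi_i=\xi_{ik_i}$ and $p_0=p_0(S_t,F^t)$, and define
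$$e_t=64\Big(\sum_{j\in S_t^*}(g_j+\gamma)\xi_j+p_0\,\gamma\sum_{i\in S_t}\xi_i\Big).$$

The weights $g_j+\gamma$ are deterministic and sum to at most $2$. In the second sum, $p_0$ is the conditional probability of a no-purchase, and each pair $(i,k)$ meets at most one no-purchase while $i$ is shown. Jensen's inequality, Lemma 2 and (3) thus give
$$\mathbb E\sum_{t\in I}e_t^3\le C\Big(n\max_i\mathbb E\sup_k\xi_{ik}^3+\gamma\sum_i\mathbb E\sum_k\xi_{ik}^3\Big)\le Cn(\alpha\varepsilon)^3.\tag{4}$$

**Lemma 3.** *Let $h\le1/10$ and $\kappa=37\sqrt\alpha\,h+19h^2$. If customer $t$ is served by the ranking rule and $\theta_t\le r_t^*-2\kappa$, then*
$$r(S_t,F^t)+p_0\beta_t\ge\theta_t-37\sqrt\alpha\,h-e_t.$$

*Proof.* Write $S=S_t$, $a_i=(w_i-\theta_t)^+\in[0,1]$ and $G=\sum_Sa_i\nu_i^t$. By (1),
$$r(S,F^t)-\theta_t=p_0(G-\theta_t)\ge-p_0.\tag{5}$$
So we may assume $\beta_t<1$. Let $\lambda=\min_{i\in S}a_iu_i$.

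Put $y_i=2x(k_i)+2\xi_i$ if $i$ is tested, and $y_i=1$ otherwise. In both cases $y_i\le8x(k_i)+2\xi_i$. A tested product has $u_i+\gamma=(\hat\nu_i+\gamma)/(1-x(k_i))$, so the definition of $\xi_i$ gives
$$u_i+\gamma\ge(1-2\xi_i)(\underline\nu_i+\gamma),\qquad \overline\nu_i+\gamma\ge(1-y_i)(u_i+\gamma).\tag{6}$$
Both inequalities are trivial when $\xi_i=1/2$.

**Case 1: $\lambda\le17\gamma$.** Let $D=S_t^*\setminus S$ and $d=|D|\le m$. Since $|S|=K$, we can choose $A\subseteq S\setminus S_t^*$ with $|A|=d$. Note that $d\lambda\le17\alpha$.

Each $i\in A$ satisfies $a_i\overline\nu_i\ge\lambda-18\gamma y_i$. This follows from (6) if $y_i<1$, and the right side is negative otherwise. Lemma 1(2) now yields
$$\sum_Aa_i\nu_i^t\ge d\lambda-18\gamma\sum_Ay_i-\frac{37\sqrt\alpha\,h}{p_0}\ge d\lambda-\beta_t-36\gamma\sum_S\xi_i-\frac{37\sqrt\alpha\,h}{p_0}.\tag{7}$$
The first step is trivial if $d\lambda<18\gamma\sum_Ay_i$. The second uses $x(k_i)\le x(\bar q)$ for products that are not lagging.

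Each $j\in D$ clears the threshold and has $a_ju_j\le\lambda$, so it is tested. By (6), $(1-2\xi_j)a_j\underline\nu_j\le\lambda+2\gamma\xi_j$. Let $D'=\{j\in D:\xi_j\le1/4\}$. Apply Lemma 1(3) to $D'$, with weights $(1-2\xi_j)a_j$ and $\Gamma=d\lambda+2\gamma\sum_{D'}\xi_j\le18\alpha$:
$$\sum_{D'}(1-2\xi_j)a_j\nu_j^t\le\Gamma+\kappa\big(1+\nu^t(D')\big).$$
Since $a_j\nu_j^t\ge g_j+2\kappa\nu_j^t$, each term on the left is at least $(1-2\xi_j)g_j+\kappa\nu_j^t$. For $j\in D\setminus D'$ we have $g_j\le4\xi_jg_j$. Together, these facts give
$$\sum_Dg_j\le d\lambda+\kappa+4\sum_{S_t^*}(g_j+\gamma)\xi_j.\tag{8}$$
Finally, $G\ge r_t^*-\sum_Dg_j+\sum_Aa_i\nu_i^t$ and $r_t^*-\kappa\ge\theta_t$. Substituting (7) and (8) into (5) proves the claim.

**Case 2: $\lambda>17\gamma$.** In each of the following situations, the claim follows directly from (5).

- More than $K/8$ products of $S$ are untested. They are lagging, because $x(\bar q)\le1/8$, and so $\beta_t=1$.
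- More than $K/8$ products of $S$ have $\xi_i>1/8$. Then $e_t\ge p_0$.
- More than $K/8$ products of $S$ have $h\nu_i^t>1$. Then $p_0\le8h/K\le8\sqrt\alpha\,h$.

Otherwise, at least $5K/8$ products of $S$ are tested and satisfy $y_i\le1/2$ and $h\nu_i^t\le1$. By (6), each of them has $a_i\overline\nu_i\ge8\gamma$. Call such a product *faded* if $\nu_i^t\le\overline\nu_i/4$.

We show by induction on $|A|$ that every set $A$ of faded products has $\overline\nu(A)\le1$. Applying the hypothesis to $A$ with one product removed gives $h^2(1+\nu^t(A))\le2h^2+h$. Lemma 1(1) with unit weights then gives
$$\frac{\overline\nu(A)}{1+\overline\nu(A)}\le4(2h^2+h)\le\frac12,$$
which completes the induction.

Each faded product has $\overline\nu_i\ge8\gamma$, so there are at most $K/8$ of them. At least $K/2$ products of $S$ therefore have $a_i\nu_i^t\ge2\gamma$. Hence $G\ge1\ge\theta_t$, and (5) proves the claim. ∎

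**Lemma 4.** *On every sample path, $\sum_{t\in I}\beta_t\mathbf 1\{i_t=0\}\le C\alpha\varepsilon n$.*

*Proof.* Each credit that is paid increases $q$ by one, and a rotation credit is at most $8\alpha x(\bar q)$. By (3), the rotation credits and the terms $\alpha x(\bar q)$ total at most
$$C\alpha\sum_{0\le q<n}x\big(qK/(2N)\big)\le C\alpha\varepsilon n.$$

In the lagging terms, each pair $(i,k)$ is paid for at most once. For $1\le k'\le4\bar k$, we have
$$\sum_{0\le k<k'}x(k)\le C\varepsilon\bar k^{3/4}(k')^{1/4}.$$
If $K\le N/2$, lagging counts are below $\bar k$. The lagging terms then total at most $C\gamma N\varepsilon\bar k\le C\varepsilon n$, and $\alpha=1$.

If $K>N/2$, then $\bar k\le n\le4\bar k$. At most $2m$ products are absent at any no-purchase counted by $q$. A product that lags while $q\in[2^j,2^{j+1})$ has $k_i<q/2$, so it missed more than $2^{j-1}$ of the first $2^{j+1}$ such no-purchases. There are at most $8m$ such products. This range of $q$ thus contributes at most $C\gamma m\varepsilon\bar k^{3/4}2^{j/4}$. Summing over $2^j\le n$ proves the claim. ∎

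### E.C.2.3 Tracking the threshold

The next lemma concerns one cycle. We write $\mathbb E_t$ for expectation given the history before customer $t$.

**Lemma 5.** *Let $b_t$ and $\theta_t$ be as in Algorithm 1, with $\delta\ge L^{-1/2}$ and $X_t\ge0$. Let $(d_t)$ be adapted, with $X_t+d_t\in[0,1]$ and with sum at most $1$ over every interval. Suppose that, for constants $\rho\in(0,1]$ and $\eta\ge0$ and random variables $e_t\ge0$,*
$$\mathbb E_t[X_t+d_t]\ge\theta_t-\eta-e_t\quad\text{whenever }\theta_t\le\rho.$$
*Then*
$$\mathbb E\sum_{t\le L}(\rho-X_t)\le C\Big(L\delta+\frac{L\eta^2}{\delta}+\frac1{\delta^2}\,\mathbb E\sum_{t\le L}e_t^3\Big).$$

*Proof.* Since $\sum_tb_t\le4L\delta$, we have $\sum_t(\rho-X_t)\le L(\rho-\theta_{L+1})+4L\delta$.

Let $s$ be the last $t\le L$ with $\theta_t>\rho$, or $s=1$ if there is none. Then $\theta_{s+1}\ge\rho-1/s$. Put $Z_t=\mathbb E_t[X_t+d_t]-X_t-d_t$. Summation by parts gives $\sum_{t>s}d_t/t\le1/s$. The recursion $\theta_{t+1}=\theta_t+(X_t+b_t-\theta_t)/t$ therefore yields
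$$\rho-\theta_{L+1}\le\sum_{t\le L}\frac{(\eta-b_t/3)^+}{t}+\sum_{t\le L}\frac{(e_t-b_t/3)^+}{t}+\Big(\frac2s+\sum_{t=s+1}^L\frac{Z_t-b_t/3}{t}\Big).$$

The first sum is at most $\sum_t\eta^2/(tb_t)\le C\eta^2/\delta$. The second is at most $\sum_t9e_t^3/(tb_t^2)\le9\sum_te_t^3/(L\delta^2)$.

For the last term, define for $2^j\le L$
$$R_j=2^{1-j}+\max_{2^j\le u\le L}\Big|\sum_{t=u+1}^L\frac{Z_t}t\Big|,\qquad v_j=\frac\delta3\Big(\frac L{2^{j+1}}\Big)^{3/4}.$$
If $2^j\le s<2^{j+1}$, comparison with an integral gives $\sum_{t>s}b_t/(3t)\ge v_j-\delta$. The last term is thus at most $\delta+\sum_j(R_j-v_j)^+$.

The $Z_t$ are martingale differences with $|Z_t|\le1$, and $\sum_{t>2^j}t^{-2}\le2^{-j}$. The maximal Azuma inequality gives $\mathbb ER_j^4\le C4^{-j}$. Hence
$$\sum_j\mathbb E(R_j-v_j)^+\le\sum_j\frac{\mathbb ER_j^4}{v_j^3}\le\frac C{\delta^3L^{9/4}}\sum_{2^j\le L}2^{j/4}\le\frac C{\delta^3L^2}\le C\delta.\qquad∎$$

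### E.C.2.4 Completing the proof

**Step 1 (One cycle).** Fix a season $I$ with $h_I\le1/10$, and a cycle $J\subseteq I$ of length $L$. With $\kappa$ as in Lemma 3, set
$$\rho=\min_{t\in J}r_t^*-5h_J-2\kappa.$$
By Pinsker's inequality, $r_t^*-\rho\le6h_J+2\kappa$ on $J$. Suppose for now that $\rho>0$.

We first find weights that control the loss from rotation. Fix $s\in J$, and let
$$\Gamma=\sum_{i\in S_s^*}(w_i-\rho)\min_{t\in J}\nu_i^t.$$
If $\Gamma<\rho$, then Lemma 1(3) on $J$ gives $\sum_{S_s^*}(w_i-\rho)\nu_i^s<\rho+5h_J(1+\nu^s(S_s^*))$. By (1), this means $r_s^*<\rho+5h_J$, which is false. So $\Gamma\ge\rho$. There are therefore deterministic $f_i\ge0$ with $\sum_if_i=\rho$ and $f_i\le(w_i-\rho)^+\nu_i^t$ for all $t\in J$.

Let $d_t=\mathbf 1\{i_t=0\}\big(\sum_{i\in D_q}f_i-\alpha\big)$ at rotation customers, and $d_t=0$ otherwise. Then $X_t+d_t\in[0,1]$. Each product belongs to at most $1+q'(N-K)/N\le1+\alpha q'$ of any $q'$ consecutive sets $D_q$. Hence the $d_t$ sum to at most $1$ over every interval.

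Now let $\theta_t\le\rho$. We check the remaining hypothesis of Lemma 5 under each rule.

- Under the slack rule, $S_t=E\supseteq S_t^*$, and (1) gives $\mathbb E_tX_t\ge\theta_t$.
- Under rotation, (1) gives $r(S_t,F^t)\ge\theta_t-p_0\sum_{D_q}f_i$. This says that $\mathbb E_t[X_t+d_t]\ge\theta_t$.
- Under ranking, Lemma 3 gives $\mathbb E_tX_t\ge\theta_t-37\sqrt\alpha\,h_I-e_t$.

Apply Lemma 5 with $\eta=37\sqrt\alpha\,h_I$ and $\delta=\alpha\varepsilon+L^{-1/2}$. Since $\sqrt\alpha\,h_I\le\alpha\varepsilon+h_I^2/\varepsilon$, the expected regret on $J$ is at most
$$C\Big(\sqrt L+Lh_J+L\alpha\varepsilon+\frac{Lh_I^2}\varepsilon+\frac{\mathbb E\sum_Je_t^3}{(\alpha\varepsilon)^2}\Big)+\mathbb E\sum_J\beta_t\mathbf 1\{i_t=0\}.\tag{9}$$
This bound also holds if $\rho\le0$, because then $r_t^*\le6h_J+2\kappa$. It holds if $h_I>1/10$ as well, because then $L\le100Lh_I^2/\varepsilon$.

**Step 2 (Summation).** There are at most $2T/n$ seasons and at most $T/\Delta+2T/n$ cycles. Since $\alpha N\ell\ge1$, both $n^{-1/2}$ and $\Delta^{-1/2}$ are at most $T^{-1/2}+(M/T)^{1/6}$. The Cauchy–Schwarz inequality gives
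$$\sum_J\sqrt{|J|}\le C\,\Phi(1,M),\qquad \sum_J|J|\,h_J\le\Delta\sqrt{TM}\le C\,\Phi(1,M).$$
With (3), it also gives
$$\sum_I\frac{|I|\,h_I^2}\varepsilon\le\frac{n^2M}\varepsilon\le4\alpha\varepsilon T.$$
By (4) and Lemma 4, the remaining terms of (9) total at most $C\alpha\varepsilon T$. Since $\varepsilon T=\Phi(N\ell,M/\alpha)$, the regret is at most $C\Psi$.

**Step 3 (The simplified policy).** If $K=N$ or $\varepsilon>1$, the ranking rule is never used. Repeat Step 1 with $\kappa=\eta=e_t=0$ and $\delta=L^{-1/2}$. No condition on $h_I$ is needed, since $\rho>0$ already forces $h_J<1/5$. The credits total at most $\alpha T$. The regret is therefore at most $C\,\Phi(1,M)+\alpha T\le C\Psi$. ∎

## E.C.3 Proof of Theorem 3

**Step 1 (Upper bound).** Treat each $S\in\mathcal S$ as a virtual product with unit profit, and run Algorithm 1 with capacity one. When it selects $S$, show $S$ and report a purchase with probability $(1+w_{i_t})/3$. When it selects nothing, show nothing and report no purchase.

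The virtual purchase probabilities $(1+r(S,F^t))/3$ lie in $(0,1)$, so they form an MNL model with capacity one. By the data-processing inequality, its magnitude is at most $M$. The actual regret is at most three times the virtual regret. Theorem 2, applied with $|\mathcal S|$ products, gives the bound.

**Step 2 (Many tied assortments).** Consider two static MNL models.

- With unit profits and all attractions $1/K$, the optimal assortments are the $A_1=\binom NK$ sets of size $K$.
- With $w_1=\nu_1=1$, and $w_i=1/2$ and $\nu_i=1/K$ for $i>1$, they are the $A_2=\sum_{k<K}\binom{N-1}k$ feasible sets that contain product 1.

We have $|\mathcal S|=2A_2+\binom{N-1}K\le2A_2+A_1$. So one of the two models has $A\ge|\mathcal S|/3$ optimal assortments, with $A\ge2$. Take it as the reference model. In each of these assortments, the unit-profit products have total choice probability equal to $p_0$, and $p_0\ge1/3$.

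For a hidden optimal assortment $H$, multiply $p_0(H)$ by $1-z$. Multiply the probabilities of the unit-profit products under $H$ by $1+z$. Leave the probabilities under every other menu unchanged. Then $H$ is uniquely optimal, with gap at least $z/3$.

**Step 3 (The perturbation is a random-utility model).** We use the theorem of Falmagne (1978). Choice probabilities $P(i,D)$ on the nonempty subsets of a finite set come from a random strict ranking if and only if
$$\sum_{D'\supseteq D}(-1)^{|D'\setminus D|}P(i,D')\ge0\quad\text{for all }D\text{ and all }i\in D.$$
For a random ranking, this sum is the probability that the alternatives ranked above $i$ are exactly those outside $D$. An MNL model gives every ranking positive probability, so all the inequalities are strict. There are finitely many of them, and finitely many choices of $K$ and $H$. Hence there is $\zeta_N\in(0,1]$ such that they all persist for $0\le z\le\zeta_N$.

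**Step 4 (Lower bound).** Use the ramps of Section E.C.1 with parameters $(A,M)$ and amplitude $\zeta=\frac1{10}\min\{\zeta_N,\sqrt{A/B}\}$. As before, (2) gives $\mathcal K^t\le M/T$.

Let $P_0$ be the reference law of a block, and $P_H$ its law when $H$ is hidden. By (2), a customer contributes at most $2\zeta^2$ to $\mathrm{KL}(P_0\|P_H)$ if $H$ is shown, and nothing otherwise. The average divergence over $H$ is at most $2B\zeta^2/A\le1/50$.

By Pinsker's inequality, a peak customer is shown $H$ with probability at most $1/A+1/10\le3/5$. Summing over peak customers gives regret at least
$$c\,\zeta T\ge c\min\{\zeta_NT,\ \Phi(|\mathcal S|,M)\}.\qquad∎$$
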